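# A One-Point Proof of SHANG++ Acceleration under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Chen and Feng proved that the stochastic method SHANG++ converges at an accelerated linear rate under the multiplicative noise scaling (MNS) condition. We give a simpler proof. Their one-step estimate follows from an inequality between two quadratics that have the same gradient, so the inequality needs checking at only one point. At a suitable point, one quadratic lies below the current function value by smoothness, and the other lies above it by convexity. No square is expanded and no cross term is estimated. The same device proves their other convergence theorems, with the same constants and parameter ranges.

**Keywords:** Stochastic gradient descent; Acceleration; Multiplicative noise; Estimate sequence; Lyapunov function

## 1. Introduction

Training a model by empirical risk minimization leads to the problem

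$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x).
$$

For large $N$, the gradient at the iterate $x_k$ is replaced by a random estimate $g_k$, such as a mini-batch average. Let $\mathcal F_k$ record everything known just before $g_k$ is drawn, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. We do not use the finite-sum structure, only the following noise model.

**Definition 1.1 (Multiplicative Noise Scaling).** The estimates are unbiased and satisfy MNS with constant $\sigma\ge0$ if, for every $k$,

$$
\mathbb E_k g_k=\nabla f(x_k),\qquad \mathbb E_k\|g_k-\nabla f(x_k)\|^2\le\sigma^2\|\nabla f(x_k)\|^2 .
$$

With $\rho:=1+\sigma^2$, this is equivalent to

$$
\mathbb E_k g_k=\nabla f(x_k),\qquad \mathbb E_k\|g_k\|^2\le\rho\,\|\nabla f(x_k)\|^2. \tag{1}
$$

Several methods achieve acceleration under (1). Vaswani et al. [2] obtained one by adapting Nesterov's accelerated coordinate descent [3]. Gupta et al. [4] introduced AGNES, and Hermant et al. [5] analyzed a streamlined form of the method in [2], called SNAG. Yu, Chen and Feng [1] derived SHANG and SHANG++ from the flow of Chen and Luo [6]. Their main result, [1, Theorem 2.2], gives SHANG++ the contraction factor $1-\rho^{-1}\sqrt{\mu/L}$.

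Existing proofs of such rates mostly follow one of two routes. Lyapunov proofs [1, 2, 3, 5, 7] expand the new squared distance to the minimizer and regroup the resulting terms. Estimate-sequence proofs [8, 9, 10] average two quadratics and compute the minimum value of the average. Wilson et al. [11] explain how the two routes correspond.

Our aim is to avoid both computations. The contributions are the following.

1. We prove the main theorem of [1] by matching two gradients and checking one chain of inequalities at a single point. The whole proof consists of Lemma 2.1, the definitions (6), and Section 3.2.
2. With another test point, we obtain the remaining rates of [1]. Almost sure convergence follows. None of the proofs needs the initialization $v_0=x_0$ assumed there.

The quadratics we compare are those of Nesterov's estimate sequences [8, Section 2.2], in the form used in [11, Appendix C.3]. Their use in expectation appears in Lee and Sidford [10]. The classical proofs also evaluate them at one point, the query point, in order to derive a formula for the minimum. Our contribution is a different test point, at which no such formula is needed. We have not found this argument in earlier work.

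**Notation.** Norms and inner products are Euclidean. For $0\le\mu<L$, the class $\mathcal S_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient. Its members satisfy

$$
\frac\mu2\|u-x\|^2\le f(u)-f(x)-\langle\nabla f(x),u-x\rangle\le\frac L2\|u-x\|^2\qquad\text{for all }u,x. \tag{2}
$$

Throughout, $f\in\mathcal S_{\mu,L}$ has a minimizer $x^\star$, condition (1) holds, and $x_0,v_0$ are arbitrary given points.

Section 2 states the methods and theorems and compares the available proofs. Section 3 contains the convergence analysis, and Section 4 concludes.

## 2. Stochastic Hessian-driven Accelerated Nesterov Gradient

### 2.1. The SHANG method

Both methods of [1] discretize the Hessian-driven Nesterov accelerated gradient flow [6],

$$
x'=v-x-\beta\nabla f(x),\qquad \gamma v'=\mu(x-v)-\nabla f(x),\qquad \gamma'=\mu-\gamma .
$$

Given positive parameters $\alpha_k,\tilde\alpha_k,\gamma_k$, they take the form

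$$
\begin{aligned}
\frac{x_{k+1}-x_k}{\tilde\alpha_k}&=v_k-x_{k+1}-\beta_kg_k,\qquad \beta_k=\frac{\rho\alpha_k}{\gamma_k},\\
\frac{v_{k+1}-v_k}{\alpha_k}&=\frac{\mu}{\gamma_k}(x_{k+1}-v_{k+1})-\frac1{\gamma_k}g_{k+1}.
\end{aligned}\tag{3}
$$

SHANG is the case $\tilde\alpha_k=\alpha_k$. In terms of the auxiliary point $x_k^+:=x_k-\tilde\alpha_k\beta_kg_k$, the first equation reads

$$
(1+\tilde\alpha_k)\,x_{k+1}=x_k^++\tilde\alpha_kv_k. \tag{4}
$$

Convergence is measured by the Lyapunov function

$$
\mathcal E_k:=f(x_k^+)-f(x^\star)+\frac{\gamma_k}2\|v_k-x^\star\|^2. \tag{5}
$$

Smoothness and the second-moment bound enter the estimates only through a variant of the standard descent lemma.

**Lemma 2.1.** *If $0<h\le 1/(\rho L)$, then for every $k$,*

$$
\mathbb E_k\Big[f(x_k-hg_k)+\frac h{2\rho}\|g_k\|^2\Big]\le f(x_k).
$$

*Proof.* By (2) and $Lh^2\le h/\rho$, the bracket is at most $f(x_k)-h\langle\nabla f(x_k),g_k\rangle+\frac h\rho\|g_k\|^2$. Now apply (1). ∎

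The theorems below are those of [1] and keep their numbering.

**Theorem 2.1.** *Run (3) with $\tilde\alpha_k=\alpha_k$. For all $k\ge0$ the following hold.*

1. *If $\mu>0$, $\gamma_k\equiv\mu$ and $\alpha_k\equiv\alpha$ with $0<\alpha\le\rho^{-1}\sqrt{\mu/L}$, then $\mathbb E\,\mathcal E_{k+1}\le(1+\alpha)^{-(k+1)}\,\mathbb E\,\mathcal E_0$.*
2. *If $\mu=0$, $\alpha_k=\frac2{k+1}$ and $\gamma_k=\alpha_k^2\rho^2L$, then $\mathbb E\,\mathcal E_{k+1}\le\frac{2}{(k+2)(k+3)}\,\mathbb E\,\mathcal E_0$.*

The proof, in Section 3.1, uses the test point $v_k$.

### 2.2. SHANG++

SHANG++ is (3) with $\tilde\alpha_k=\alpha_k/(1+m\alpha_k)$, where $m\ge0$ is a damping parameter.

#### 2.2.1. Strongly convex minimization

The main theorem concerns $m=1$.

**Theorem 2.2.** *Let $\mu>0$ and $0<\tilde\alpha\le\rho^{-1}\sqrt{\mu/L}$. Run (3) with $\gamma_k\equiv\mu$, $\tilde\alpha_k\equiv\tilde\alpha$ and $\alpha_k\equiv\tilde\alpha/(1-\tilde\alpha)$, but with the coupling $\beta_k\equiv\rho\tilde\alpha/\mu$ in place of $\rho\alpha_k/\gamma_k$. Then for all $k\ge0$,*

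$$
\mathbb E\Big[f(x_{k+1}^+)-f(x^\star)+\frac\mu2\|v_{k+1}-x^\star\|^2\Big]\le(1-\tilde\alpha)^{k+1}\,\mathbb E\,\mathcal E_0 .
$$

The proof, in Section 3.2, uses the test point $w=(1-\tilde\alpha)v_k+\tilde\alpha x_{k+1}$. This is $v_{k+1}$ with its gradient term left out.

#### 2.2.2. Convex minimization

**Theorem 2.3.** *Let $\mu=0$ and $m\ge0$. Run (3) with $\alpha_k=\frac2{k+1}$, $\tilde\alpha_k=\frac{2}{k+1+2m}$ and $\gamma_k=\alpha_k\tilde\alpha_k\rho^2L$. Define $\tilde{\mathcal E}_k$ by (5) with $\tilde\gamma_k:=\tilde\alpha_k^2\rho^2L$ in place of $\gamma_k$. Then for all $k\ge0$,*

$$
\mathbb E\,\tilde{\mathcal E}_{k+1}\le\frac{(1+2m)(2+2m)}{(k+2+2m)(k+3+2m)}\,\mathbb E\,\tilde{\mathcal E}_0 .
$$

**Corollary 2.1.** *In each of Theorems 2.1–2.3, $f(x_k^+)\to f(x^\star)$ almost surely.*

### 2.3. Relation to SNAG and to earlier proofs

In the variables $(x_k^+,x_{k+1},v_k)$, the iteration of Theorem 2.2 at its largest step size is SNAG with the parameters of [5, Theorem 3]. A smaller step size amounts to overestimating $L$. For $\sigma=0$ the iteration is Nesterov's constant-momentum method. Our proof should therefore be compared with the proofs for those methods too.

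All the proofs in the table use a descent estimate, convexity at $x_k^+$, and strong convexity at $x^\star$. They differ in the work needed to combine these facts.

| Proof | How the facts are combined |
|---|---|
| Yu, Chen and Feng [1, Section 4.2] | Expand the Lyapunov difference and split the gradient terms into five. Use two Young inequalities, a three-point identity and a second descent estimate. |
| Hermant et al. [5, Appendix G.2]; Liu [7, Theorem 8] for $\sigma=0$ | Expand $\lVert v_{k+1}-x^\star\rVert^2$ as the square of three terms. Rewrite the cross terms and cancel. |
| Nesterov [3]; Vaswani et al. [2] | Expand the same square around $w$. Bound $\lVert w-x^\star\rVert^2$ by Jensen's inequality, split $\langle\nabla f(x_{k+1}),w-x^\star\rangle$, and cancel. |
| Estimate sequences [8, 9, 10] | Derive a formula for the minimum of the averaged quadratic. Cancel its gradient-norm and inner-product terms. |
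| Section 3.2 | Match two gradients, evaluate at $w$, and use that squares are nonnegative. |

The third route is the closest to ours, and the point $w$ already occurs in it as an intermediate quantity. Substituting $w$ for $x^\star$ removes its expansion, its use of Jensen's inequality, and its cancellations.

## 3. Convergence Analysis

Fix $k$ and abbreviate $y=x_{k+1}$ and $g=g_{k+1}$. For $u\in\mathbb R^d$, put

$$
\begin{gathered}
\phi_k(u)=f(x_k^+)+\frac{\gamma_k}2\|u-v_k\|^2,\\
\ell(u)=f(y)+\langle\nabla f(y),u-y\rangle,\qquad q(u)=\ell(u)+\frac\mu2\|u-y\|^2 .
\end{gathered}\tag{6}
$$

Then $\mathcal E_k=\phi_k(x^\star)-f(x^\star)$. By (2), for every $u$,

$$
\ell(u)\le q(u)\le f(u),\qquad \ell(x_k^+)\le f(x_k^+)\le\phi_k(u). \tag{7}
$$

The points $x_k^+$, $v_k$ and $y$ are $\mathcal F_{k+1}$-measurable. By induction, (1) and the Lipschitz continuity of $\nabla f$ make all iterates square integrable, so every expectation below is finite. We apply $\mathbb E_{k+1}$ to a polynomial in $u$ coefficient by coefficient. This operation commutes with differentiation in $u$ and with evaluation at $\mathcal F_{k+1}$-measurable points.

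Sections 3.1 and 3.2 are independent of each other.

### 3.1. Proof of Theorems 2.1 and 2.3

**Lemma 3.1.** *Run (3) with $\tilde\alpha_k=\alpha_k$. Suppose that $h:=\alpha_k\beta_k=\rho\alpha_k^2/\gamma_k$ does not depend on $k$, that $h\le1/(\rho L)$, and that $(1+\alpha_k)\gamma_{k+1}\le\gamma_k+\alpha_k\mu$. Then*

$$
(1+\alpha_k)\,\mathbb E_{k+1}\mathcal E_{k+1}\le\mathcal E_k .
$$

*Proof.* Write $\alpha=\alpha_k$ and $\gamma=\gamma_k$. The $v$-update is

$$
(\gamma+\alpha\mu)(v_{k+1}-v_k)=\alpha\mu\,(y-v_k)+\gamma\Big(-\frac\alpha\gamma g\Big). \tag{8}
$$

Let $\psi(u)=(1+\alpha)f(x_{k+1}^+)+\frac{\gamma+\alpha\mu}2\|u-v_{k+1}\|^2$, so that $(1+\alpha)\phi_{k+1}\le\psi$. By (8) and unbiasedness, the functions $\mathbb E_{k+1}\psi$ and $\phi_k+\alpha q$ both have gradient

$$
\gamma(u-v_k)+\alpha\mu(u-y)+\alpha\nabla f(y).
$$

They therefore differ by a constant, whose sign we determine at $u=v_k$. Convexity of the squared norm, applied to (8), gives

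$$
\frac{\gamma+\alpha\mu}2\|v_{k+1}-v_k\|^2\le\frac{\alpha\mu}2\|y-v_k\|^2+\frac h{2\rho}\|g\|^2 .
$$

Enlarge the last term by the factor $1+\alpha$. Then Lemma 2.1, (4) and (7) give, in turn,

$$
\mathbb E_{k+1}\psi(v_k)\le(1+\alpha)f(y)+\frac{\alpha\mu}2\|y-v_k\|^2=\ell(x_k^+)+\alpha q(v_k)\le\phi_k(v_k)+\alpha q(v_k).
$$

Hence $(1+\alpha)\mathbb E_{k+1}\phi_{k+1}\le\phi_k+\alpha q\le\phi_k+\alpha f$ everywhere. Evaluate at $x^\star$ and subtract $(1+\alpha)f(x^\star)$. ∎

In Theorem 2.1(1) we have $h=\rho\alpha^2/\mu\le1/(\rho L)$, and the condition on $\gamma_k$ holds with equality. Taking expectations in Lemma 3.1 and iterating proves the claim.

In Theorem 2.3 we have $\mu=0$ and $\alpha_k/\gamma_k=\tilde\alpha_k/\tilde\gamma_k$. As observed in [1], the iteration is then SHANG with parameters $(\tilde\alpha_k,\tilde\gamma_k)$. For these parameters $h=1/(\rho L)$, and with $n=k+1+2m$,

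$$
\frac{(1+\tilde\alpha_k)\tilde\gamma_{k+1}}{\tilde\gamma_k}=\frac{n(n+2)}{(n+1)^2}\le1 .
$$

So Lemma 3.1 applies, and iterating it gives the factor

$$
\prod_{i=0}^k\frac1{1+\tilde\alpha_i}=\prod_{i=0}^k\frac{i+1+2m}{i+3+2m}=\frac{(1+2m)(2+2m)}{(k+2+2m)(k+3+2m)} .
$$

This proves Theorem 2.3. The case $m=0$ is Theorem 2.1(2). ∎

### 3.2. Proof of Theorem 2.2

Write $a=\tilde\alpha\in(0,1)$, $h=\rho a^2/\mu\le1/(\rho L)$ and $w=(1-a)v_k+ay$. One step of the method satisfies

$$
x_{k+1}^+=y-hg,\qquad v_{k+1}=w-\frac a\mu\,g,\qquad y=(1-a)x_k^++aw. \tag{9}
$$

The second identity is the $v$-update, because $\alpha_k/(1+\alpha_k)=a$. The third is (4) multiplied by $1-a$, with $a^2y$ added to both sides.

We claim that

$$
\mathbb E_{k+1}\phi_{k+1}(u)\le(1-a)\phi_k(u)+a\,q(u)\qquad\text{for all }u. \tag{10}
$$

Both sides have gradient $\mu(u-w)+a\nabla f(y)$, so it suffices to check (10) at $u=w$. There $\phi_{k+1}(w)=f(y-hg)+\frac h{2\rho}\|g\|^2$, and

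$$
\mathbb E_{k+1}\phi_{k+1}(w)\;\le\;f(y)\;=\;(1-a)\ell(x_k^+)+a\,\ell(w)\;\le\;(1-a)\phi_k(w)+a\,q(w).
$$

The first step is Lemma 2.1, the second holds by (9) because $\ell$ is affine, and the third is (7). This proves (10).

Now take $u=x^\star$ and use $q(x^\star)\le f(x^\star)$ to get $\mathbb E_{k+1}\mathcal E_{k+1}\le(1-a)\mathcal E_k$. Take expectations and iterate. ∎

**Remark 3.1 (Choice of the test point).** In both proofs the test point is the solution $u$ of $y=(1-\theta)x_k^++\theta u$, where $1-\theta$ is the contraction factor. For SHANG++ with $m=1$, this point differs from $v_{k+1}$ only by a multiple of $g$. That is why Section 3.2, unlike Section 3.1, needs no inequality for the squared norm.

### 3.3. Proof of Corollary 2.1

Each theorem bounds $\mathbb E[f(x_k^+)-f(x^\star)]$ by a summable sequence. By monotone convergence, the nonnegative series $\sum_k\big(f(x_k^+)-f(x^\star)\big)$ has finite mean. It therefore converges almost surely, and its terms tend to zero. ∎

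## 4. Conclusion

The accelerated rate of SHANG++ under MNS follows from comparing two quadratics at one point. Each part of the method has one role in this comparison. The $v$-update makes the gradients of the quadratics agree in expectation. The $x$-update places the query point between $x_k^+$ and the test point, and the stochastic gradient step absorbs the noise. The same argument covers SHANG and the convex case, and so recovers all the convergence theorems of [1].
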